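# Convergence of Kernel Q-learning Without Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when Q-learning with Nadaraya-Watson smoothing converges if rewards and transitions are only measurable. With finitely many actions it converges on every problem, either from restarted episodes with adaptive exploration or from one stationary trajectory with no mixing condition. With continuous actions, the outcome depends on how the action bandwidth $g_n$ compares with the state bandwidth $h_n=n^{-\theta}$. The value estimates converge on all piecewise analytic problems if and only if $\log g_n/\log h_n\to0$. In particular, shrinking one common bandwidth can produce a worthless policy, while $g_n=1/\log(en)$ yields optimal values and policies throughout this class, which contains the Mountain Car. For arbitrary measurable problems a sufficiently slow action bandwidth always succeeds, but no single sequence succeeds on all of them. Convergence is in mean absolute error, with probability one.

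## 1. Introduction

In a Markov Decision Process (MDP), a controller observes a state, chooses an action, collects a reward, and moves to a new state. It seeks a policy with the largest expected discounted sum of rewards. For finite spaces, Q-learning finds such a policy from experience, whatever the bounded rewards and transition probabilities may be (Watkins & Dayan, 1992). In continuous spaces a state may never recur, so experience must be shared between neighbors.

Convergence theorems justify this sharing by assuming continuity. This is true of kernel-based reinforcement learning (Ormoneit & Sen, 2002) and nearest neighbor Q-learning (Shah & Xie, 2018; Zhao & Lai, 2023). Kara, Saldi, and Yüksel (2023) reduce the requirement to continuous rewards and weakly continuous transitions, with ergodic exploration. Wang (2026) treats a kernel method under continuous dynamics and uniform ergodicity. Haußmann, Çelikok, and Kandemir (2026) obtain rates for fitted Q-iteration with adaptive data, assuming weakly continuous transitions and, for continuous actions, regular Bellman residuals.

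Many standard problems have no such continuity, because rewards and dynamics jump at goals, walls, and contacts. Carden (2014) met this difficulty directly. He analyzed Q-learning with Nadaraya-Watson smoothing over continuous states and actions under Lipschitz conditions, then ran it successfully on the Mountain Car, which violates them. Since kernel density estimates converge in $L^1$ for every density (Devroye & Györfi, 1985), he suggested that kernel methods might find good policies despite discontinuous rewards. He also recommended decreasing the bandwidth over time.

This paper settles that suggestion. It is correct for finite action sets, even with discontinuous transitions. For continuous actions it is false with a single shrinking bandwidth. Smoothing misjudges a small set of states, a precise action can steer into that set, and maximization finds that action. Unlike the overestimation described by Thrun and Schwartz (1993), this effect does not come from random errors. The suggestion becomes correct when actions are smoothed much more coarsely than states, and for piecewise analytic problems we find the exact threshold. To our knowledge these are the first convergence theorems for Q-learning on continuous spaces that assume neither continuity nor a function class containing the solution.

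Several ingredients have precedents. Regression without continuity goes back to Stone (1977) and Devroye and Wagner (1980), and Lemma 5 is a pathwise form of their covering arguments. Our condition on the trajectory is a quantitative version of one introduced by Hanneke (2021) and used for contextual bandits by Blanchard, Hanneke, and Jaillet (2023). Smoothed actions appear in Fujimoto, van Hoof, and Meger (2018) and Krishnamurthy et al. (2020), and Kara et al. (2023) quantize actions before states. Our distance between states combines the ideas of common random numbers (Ng & Jordan, 2000) and bisimulation metrics (Ferns, Panangaden, & Precup, 2004).

Section 2 defines the problems and Section 3 the algorithm. Section 4 states the theorems, and Section 5 proves convergence. Section 6 examines the Mountain Car and constructs the counterexamples. Section 7 concludes.

## 2. Description of a Measurable Markov Decision Process

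Let $S=[0,1]^{d_S}$. The action space $A$ is either the cube $[0,1]^{d_A}$ or a finite subset of it, and $\lambda$ is the uniform distribution on $A$. Distances are in the maximum norm. A *problem* consists of a discount factor $0<\gamma<1$, a starting distribution $\rho$ on $S$, and Borel maps

$$R:S\times A\times\Omega\to[-1,1],\qquad F:S\times A\times\Omega\to S\cup\{\partial\}.$$

Here $\Omega$ is a unit cube and $\partial\notin S$ is a terminal state, which need not be reachable. Action $a$ in state $s$ gives reward $R(s,a,w)$ and next state $F(s,a,w)$, where $w$ is a fresh uniform point of $\Omega$. Every Borel transition and reward law can be written this way. The state $\partial$ is absorbing, with reward and value zero.

Put $M=1/(1-\gamma)$ and

$$\mathcal Tv(s,a)=\int_\Omega\big[R(s,a,w)+\gamma v(F(s,a,w))\big]\,dw .$$

By contraction there is a unique bounded Borel solution of

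$$V^*(s)=\operatorname*{ess\,sup}_{a\in A}Q^*(s,a),\qquad Q^*=\mathcal TV^* .$$

The function $V^*$ is the supremum of the values $V^\pi$ of policies whose actions have densities with respect to $\lambda$. Indeed, it bounds each such value, and acting uniformly on $\{a:Q^*(s,a)>V^*(s)-\delta\}$ loses at most $M\delta$. It equals the ordinary optimal value when $A$ is finite, or when the ordinary optimal Q-function is Borel and lower semicontinuous in the action. In general the essential supremum is unavoidable, since a reward hidden at one unknown action cannot be found.

Let $P_\lambda(s,B)$ be the probability of moving from $s$ into $B\subset S$ under a uniform action. A problem is *episodic* if there are $T$ and $q>0$ such that, from any state and under any policy, it terminates within $T$ steps with probability at least $q$. In that case $\nu$ denotes the probability measure proportional to $\sum_{i\ge0}\rho P_\lambda^i$.

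Any problem can be made episodic. Replace $\gamma$ by $\sqrt\gamma$ and terminate after each step with probability $1-\sqrt\gamma$. This leaves $\mathcal T$ unchanged.

We make "piecewise analytic" precise as follows. A bounded set is *tame* if it is subanalytic, or equivalently definable in the structure $\mathbb R_{\rm an}$ (van den Dries & Miller, 1996). A map is tame if its graph is. This includes every bounded map on a cube computed in a bounded number of steps from arithmetic, roots, comparisons, and analytic functions restricted to compact boxes. A measure is tame if it is at most a constant times the image of Lebesgue measure on a cube under a tame map. Point masses and bounded densities are examples. A problem is tame if $R$, $F$, and $\rho$ are.

## 3. Description of Algorithm

### 3.1 Kernels and Bandwidths

The state kernel $K$ and action kernel $L$ take values in $[0,1]$ and satisfy:

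KI. They are Lipschitz.

KII. They vanish when $\|x\|\ge1$.

KIII. They are at least $c_0>0$ when $\|x\|\le1/2$.

The state bandwidth is $h_n=n^{-\theta}$, with $0<\theta<1/d_S$. When $A$ is the cube, the action bandwidth follows a *schedule*, meaning a deterministic nonincreasing sequence $g_n\in(0,1]$ tending to zero. A schedule is *regular* if $g_{m_n}/g_n\to1$ whenever $\log m_n/\log n\to1$. An example is $g_n=1/\log(en)$. When $A$ is finite, $g_n$ is a constant in $(0,1]$ smaller than the distance between any two actions.

Let $L_{g,a}$ be the probability density on $A$ proportional to $L((a-\cdot)/g)$, and define

$$\mathcal L_gf(s,a)=\int f(s,a')L_{g,a}(a')\,\lambda(da').$$

By KIII the normalizing integral is at least $g^{d_A}/C$ for a constant $C$, so $L_{g,a}\le Cg^{-d_A}$.

### 3.2 The Algorithm

Set $\widehat V_0=0$ and draw $s_1$ from $\rho$. Iteration $n$ has three steps.

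1. Choose $a_n$, and observe the reward $r_n$ and next state $u_n$.
2. Store the target $y_n=r_n+\gamma\widehat V_{n-1}(u_n)$. With $0/0=0$, set
$$\widehat Q_n(s,a)=\frac{\sum_{j\le n}K\big(\frac{s-s_j}{h_n}\big)L\big(\frac{a-a_j}{g_n}\big)\,y_j}{\sum_{j\le n}K\big(\frac{s-s_j}{h_n}\big)L\big(\frac{a-a_j}{g_n}\big)},\qquad \widehat V_n(s)=\sup_a\widehat Q_n(s,a).\tag{1}$$
3. Set $s_{n+1}=u_n$ if $u_n\in S$. Otherwise draw $s_{n+1}$ afresh from $\rho$.

This is Carden's algorithm with two shrinking bandwidths. Stored targets are never recomputed or discarded. All targets and estimates lie in $[-M,M]$.

The learned policy $\pi_n$ makes a Borel choice $\hat a_n(s)$ with $\widehat Q_n(s,\hat a_n(s))\ge\widehat V_n(s)-1/n$, then draws its action from $L_{g_n,\hat a_n(s)}$. For finite $A$ it simply plays $\hat a_n(s)$.

## 4. Statement of Theorems

Let $\mathcal F_n$ contain everything preceding the choice of $a_n$, including $s_n$. Let $\mu_n$ be the empirical distribution of $s_1,\dots,s_n$. We use the following conditions.

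AI. Given $\mathcal F_n$, the action $a_n$ has a $\lambda$-density $b_n$ that is at least $b_{\min}>0$ and has Lipschitz constant at most $b_{\rm Lip}$. Both constants are deterministic and independent of $n$.

AII. There are a probability measure $\mu$ and a nondecreasing function $\psi$ with $\psi(0+)=0$ such that $\mathbb E\sup_n\mu_n(B)\le\psi(\mu(B))$ for all Borel $B\subset S$.

AIII. Condition AII holds with $\mu$ tame and $\psi(x)=C\sqrt x$.

For finite $A$, AI includes $\epsilon$-greedy exploration. For the cube, it includes $\epsilon$-greedy exploration in which the greedy action receives Gaussian noise of fixed variance, conditioned to stay in $A$.

Lemma 1 will show that AII is automatic for episodic problems and for stationary trajectories. Likewise, AIII is automatic for tame problems with bounded episode length, and for stationary trajectories with a bounded state density.

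Define the errors

$$e_n(s)=|\widehat V_n(s)-V^*(s)|+\int|\widehat Q_n(s,a)-Q^*(s,a)|\,\lambda(da),\qquad \ell_n(s)=V^*(s)-V^{\pi_n}(s)\ge0 .$$

We say *the values converge* if, with probability one, $\int e_n\,d\mu_n\to0$ and, for episodic problems, also $\int e_n\,d\nu\to0$. We say *the policies converge* if the same holds for $\ell_n$. In the episodic case this implies $\int V^{\pi_n}d\rho\to\int V^*d\rho$.

**Theorem 1.** *Consider any problem, and let AI and AII hold.*

*a) If $A$ is finite, the values and the policies converge.*

*b) If $A$ is the cube, there is a regular schedule $\bar g_n$, depending only on the problem, $\mu$, $\psi$, and $\theta$, such that the values converge for every schedule with $g_n\ge\bar g_n$. If that schedule is regular, the policies converge too.*

In the remaining results $A$ is the cube.

**Theorem 2.** *For a given schedule, the values converge on every tame problem under AI and AIII if and only if*

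$$\frac{\log g_n}{\log h_n}\to0.\tag{2}$$

*If (2) holds and the schedule is regular, the policies converge on these problems as well.*

Condition AIII can be dropped if the learner may restart and count its steps. The *clocked version* of a problem is made episodic as in Section 2 and has one more state coordinate, included in $d_S$. That coordinate starts each episode at 1 and is halved at every step. This does not change the optimal values.

**Corollary 1.** *Under AI and (2), the values converge on the clocked version of every tame problem. For a regular schedule, such as $g_n=1/\log(en)$, so do the policies.*

**Theorem 3.** *For every schedule there is a deterministic problem, with episodes of at most two steps and a state $s$ with $\rho(\{s\})=1/2$, on which the following holds. Under any exploration satisfying AI, with probability one,*

$$\widehat V_n(s)\ge2V^*(s)>0\quad\text{and}\quad V^{\pi_n}(s)=0\qquad\text{for infinitely many }n.$$

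*If (2) fails, the problem can be chosen tame.*

## 5. Lemmas and Proof of Theorems

Since the estimates can remain wrong near discontinuities, a contraction argument in the uniform norm is not available. The proof instead counts the observations that carry wrong targets. It has five steps.

1. Remove a small set of states, outside which neighbors have similar futures.
2. Control the noise in (1) simultaneously over all actions.
3. Show that one backup multiplies the number of unreliable targets by roughly $g_n^{-d_A}$ at most.
4. Iterate a fixed number $H$ of times. Discounting accounts for the remaining backups.
5. Show that the learned policy rarely enters the resulting exceptional set.

The letter $C$ denotes constants that do not depend on $n$, $H$, or the tolerance $\eta$ used below. Constants $C_H$ may depend on $H$. Conditions AI and AII are in force from Lemma 2 onward.

### 5.1 Construction of the Comparison Functions

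For $\xi\in(A\times\Omega)^k$, let $G_k(s,\xi)\in\mathbb R^k$ list the rewards obtained from $s$ using the actions and random numbers in $\xi$. With $\xi$ uniform, define

$$D_k(s,s')=\int\|G_k(s,\xi)-G_k(s',\xi)\|_1\,d\xi$$

for $s,s'\in S\cup\{\partial\}$. Then $D_0=0$, $D_k\le D_{k+1}$, and

$$D_{k+1}(s,s')=\iint\Big[|R(s,a,w)-R(s',a,w)|+D_k\big(F(s,a,w),F(s',a,w)\big)\Big]\,dw\,\lambda(da).\tag{3}$$

Call a sequence $x_n\ge0$ *negligible* if $x_n/g_n^m\to0$ for every $m\ge0$.

**Definition.** The *Lusin condition* holds if for each $H\ge1$ there are deterministic numbers $\epsilon_n\in(0,1]$ and deterministic Borel sets $B_n\subset S$ such that:

- $\epsilon_n$ is negligible and $\log\epsilon_n/\log n\to0$;
- with probability one, $\mu_n(B_n)\le\epsilon_n$ for all large $n$;
- for large $n$, $D_H(s,s')\le\epsilon_n$ whenever $s,s'\in S\setminus B_n$ and $\|s-s'\|\le n^{-\theta/2}$.

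Under this condition $g_n\ge\epsilon_n=n^{-o(1)}$ for large $n$, so every negative power of $n$ is negligible.

Given $H$ and $\epsilon_n$, put $J_n=[g_n,g_{\lceil\epsilon_nn\rceil}]$. Starting from $\underline V_0=\overline V_0=V_0^*=0$, define

$$\underline V_{k+1}=\inf_{g\in J_n}\max_a\mathcal L_g\mathcal T\underline V_k,\qquad \overline V_{k+1}=\sup_{g\in J_n}\max_a\mathcal L_g\mathcal T\overline V_k,\qquad V^*_{k+1}=\operatorname*{ess\,sup}_a\mathcal TV^*_k .$$

The first two depend on $n$. They are deterministic and bounded by $M$. They are Borel because $\mathcal L_gf(s,a)$ is continuous in $(g,a)$. By induction $\underline V_k\le\overline V_k\le V_k^*$, and by contraction $|V_k^*-V^*|\le\gamma^kM$.

Finally, put $\kappa=(1-\theta d_S)/2$, and let $\Lambda_n=Cg_n^{-d_A}\ge1$ bound all densities $L_{g,a}$ with $g\in J_n$.

### 5.2 Lemmas

The first lemma verifies the conditions on the trajectory.

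**Lemma 1.**

*a) If $(s_n)$ is stationary with marginal $\mu$, then AII holds with $\psi(x)=2\sqrt x$.*

*b) For an episodic problem under AI, AII holds with $\mu=\nu$ and with $\psi$ depending only on $T$, $q$, and $b_{\rm Lip}$. If $q=1$ and the problem is tame, AIII holds.*

*Proof.* The maximal ergodic theorem gives $\mathbb P(\sup_n\mu_n(B)>y)\le\mu(B)/y$. Hence $\mathbb E\sup_n\mu_n(B)\le y+\mu(B)/y$, and minimizing over $y$ proves a).

For b), first let $X_1,X_2,\ldots\ge0$ be any adapted sequence with conditional second moments at most $\sigma^2$. Let $d_e$ be $X_e$ minus its conditional mean, and put $Y_n=\sum_{e\le n}d_e/e$. Summation by parts gives $|n^{-1}\sum_{e\le n}d_e|\le2\sup_m|Y_m|$. Doob's inequality then yields

$$\mathbb E\sup_n\frac1n\sum_{e\le n}X_e\le\sigma+4\sigma\Big(\sum_{m\ge1}m^{-2}\Big)^{1/2}\le7\sigma.\tag{4}$$

Now let $X_e$ count the visits to $B$ in episode $e$, so that $n\mu_n(B)\le\sum_{e\le n}X_e$. Action densities are at most $1+b_{\rm Lip}$. Given the earlier episodes, we therefore have for every $i\ge1$

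$$\mathbb P(X_e>0)\le(1-q)^i+(1+b_{\rm Lip})^{iT}(T/q)\,\nu(B).$$

Episode lengths have uniformly bounded conditional fourth moments. By Cauchy-Schwarz, $\mathbb EX_e^2\le C\,\mathbb P(X_e>0)^{1/2}$, again conditionally. Applying (4) and minimizing over $i$ gives $\psi$.

If $q=1$, then $\mathbb EX_e^2\le T^2\mathbb P(X_e>0)\le C\nu(B)$, so we may take $\psi(x)=C\sqrt x$. In a tame problem, $\rho$ is dominated by a tame image of Lebesgue measure, and the state after $i$ steps is a tame function of the initial state, actions, and random numbers. Choosing $i<T$ with one more uniform variable, and replacing $\partial$ by any point of $S$, shows that $\nu$ is tame. □

The next lemma supplies a substitute for continuity. For tame problems it holds on a polynomial scale, even if $\mu$ is singular.

**Lemma 2.** *For every $H$ and $\epsilon>0$ there are $\zeta>0$ and a Borel set $B$ with $\mu(B)\le\epsilon$ such that $D_H(s,s')\le\epsilon$ whenever $s,s'\in S\setminus B$ and $\|s-s'\|\le\zeta$. If $A$ is the cube and the problem and $\mu$ are tame, there is $N=N(H)$ such that $\zeta=\epsilon^N$ works for all small $\epsilon$.*

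*Proof.* The map $s\mapsto G_H(s,\cdot)$ is Borel into a separable $L^1$ space. By Lusin's theorem it is uniformly continuous on a compact set of measure at least $1-\epsilon$. This proves the first claim.

For the second we use four standard facts. The first three are in van den Dries and Miller (1996), and the fourth is in Yomdin and Comte (2004).

- Bounded sets and maps defined from tame ones by first-order formulas are tame.
- A tame map on a cube is continuous outside a closed tame null set.
- A positive tame function $m(\delta)$ on $(0,1)$ exceeds some fixed power of $\delta$ for small $\delta$.
- The $\delta$-neighborhood of a tame null set has volume $O(\delta)$.

Let $\Phi$ be a tame map whose image measure dominates a multiple of $\mu$. We may assume that it takes values in $S$. Put $\Psi(x,\xi)=(\Phi(x),\xi)$, which is defined on a cube. Choose a nonempty closed tame null set $\Sigma$ outside which $\Psi$ and $G_H\circ\Psi$ are continuous. Let $Z_\delta$ be the compact set of points of the cube at distance at least $\delta$ from $\Sigma$, and define

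$$m(\delta)=\inf\Big(\{1\}\cup\big\{\|\Psi(z)-\Psi(z')\|:z,z'\in Z_\delta,\ \|G_H(\Psi(z))-G_H(\Psi(z'))\|_1\ge\delta\big\}\Big).$$

The infimum is attained. It is positive, because equal values of $\Psi$ give equal values of $G_H\circ\Psi$. Since $m$ is tame, $m(\delta)>\delta^{N'}$ for some $N'$ and all small $\delta$.

The complement of $\Psi(Z_\delta)$ has measure at most $C_H\delta$ under $\mu(ds)\,d\xi$. Let $B$ be the set of $s$ at which its section has measure greater than $\sqrt\delta$. Then $\mu(B)\le C_H\sqrt\delta$.

Suppose $s,s'\notin B$ and $\|s-s'\|\le\delta^{N'}$. Outside a set of $\xi$ of measure $2\sqrt\delta$, both $(s,\xi)$ and $(s',\xi)$ lie in $\Psi(Z_\delta)$, so their reward vectors differ by less than $\delta$. Thus $D_H(s,s')\le\delta+4H\sqrt\delta$. Take $\delta=\epsilon^3$. □

In Lemmas 3 through 7, assume the Lusin condition and fix $H$. We first record two properties of the comparison functions.

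**Lemma 3.** *Let $v_k$ denote either $\underline V_k$ or $\overline V_k$.*

*a) For $g\in J_n$ and $a\in A$, $\ |\mathcal L_g\mathcal Tv_k(s,a)-\mathcal L_g\mathcal Tv_k(s',a)|\le\Lambda_n^{k+1}D_{k+1}(s,s')$.*

*b) For each $s$ and $k$, as $n\to\infty$, $v_k(s)\to V_k^*(s)$ and $\mathcal L_{g_n}\mathcal Tv_k(s,\cdot)\to\mathcal TV_k^*(s,\cdot)$ in $L^1(\lambda)$.*

*Proof.* Suppose $|v_k(s)-v_k(s')|\le\Lambda_n^kD_k(s,s')$ on $S\cup\{\partial\}$, as is true for $k=0$. By (3),

$$\|\mathcal Tv_k(s,\cdot)-\mathcal Tv_k(s',\cdot)\|_{L^1}\le\Lambda_n^kD_{k+1}(s,s').$$

Integration against a density bounded by $\Lambda_n$ gives a). Suprema and infima preserve this bound, which continues the induction.

For b), suppose $v_k\to V_k^*$ pointwise, and choose any $g_n'\in J_n$. The operators $\mathcal L_{g_n'}$ are uniformly bounded on $L^1(\lambda)$ and tend to the identity on continuous functions. They therefore tend strongly to the identity on $L^1(\lambda)$. Together with dominated convergence, this gives $\mathcal L_{g_n'}\mathcal Tv_k(s,\cdot)\to\mathcal TV_k^*(s,\cdot)$ in $L^1$.

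Under $L^1$ convergence, the lower limit of the maxima is at least the essential supremum of the limit. Since $g_n'$ was arbitrary, $\liminf_n v_{k+1}(s)\ge V_{k+1}^*(s)$. We already know that $v_{k+1}\le V^*_{k+1}$. □

The following lemma removes the noise. Given $(t,s,a)$, write $K_j=K((s-s_j)/h_t)$ and $W_j=K_jL((a-a_j)/g_t)$. Sums run over $j\le t$.

**Lemma 4.** *Let $0<\eta\le1$, and let $v^{(n)}$ be deterministic Borel functions bounded by $M$. With probability one, the following holds for all large $n$. Whenever $\epsilon_nn\le t\le n$ and $(s,a)$ satisfies $\sum K_j\ge c_0n^\kappa$,*

$$\sum W_j\ge C^{-1}g_n^{d_A}\sum K_j,\qquad\Big|\sum W_j\big[r_j+\gamma v^{(n)}(u_j)-\mathcal L_{g_t}\mathcal Tv^{(n)}(s_j,a)\big]\Big|\le\eta\sum W_j .$$

*Proof.* Put $\overline W_j=\mathbb E[W_j\mid\mathcal F_j]$. By AI and KIII, $\overline W_j\ge C^{-1}g_n^{d_A}K_j$. Let $X_j$ be the summand in the second inequality. Its conditional mean is

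$$K_j\int L\Big(\frac{a-a'}{g_t}\Big)\,b_j(a')\,\big[\mathcal Tv^{(n)}(s_j,a')-\mathcal L_{g_t}\mathcal Tv^{(n)}(s_j,a)\big]\,\lambda(da').$$

This vanishes if $b_j(a')$ is replaced by $b_j(a)$. It is therefore zero for finite $A$, and at most $2Mb_{\rm Lip}g_t\overline W_j/b_{\min}$ in absolute value for the cube. In the latter case $g_t\to0$ uniformly over $t\ge\epsilon_nn$.

Let $d_j$ be either $W_j$ or $X_j$ minus its conditional mean. Then $|d_j|\le4M$, and its conditional variance is at most $4M^2\overline W_j$. Put $\alpha=\eta/(16M^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes $\exp(\pm\alpha\sum d_j-4M^2\alpha^2\sum\overline W_j)$ are supermartingales. Hence

$$\Big|\sum d_j\Big|\le\frac\eta4\sum\overline W_j+\frac{\log^2n}{\alpha}\tag{5}$$

except with probability $2e^{-\log^2n}$.

Both sides of (5) are Lipschitz in $(s,a)$, with constants polynomial in $n$. Take a union bound over $t$ and a sufficiently fine net of polynomial size, and apply Borel-Cantelli. Eventually (5) holds for all $(t,s,a)$ with 1 added on the right.

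When $\sum K_j\ge c_0n^\kappa$, we have $\sum\overline W_j\ge n^{\kappa-o(1)}$, and so $|\sum d_j|\le(\eta/3)\sum\overline W_j$. Thus $\sum W_j\ge\frac23\sum\overline W_j$ and $|\sum X_j|\le(\eta/3+o(1))\sum\overline W_j$. Both claims follow. □

The next lemma holds for every sequence of states, which is why no mixing is needed. For $2^i\le t<2^{i+1}$, let $\mathcal C_t$ be the partition of $S$ into cubes of side $1/\lceil2/h_{2^{i+1}}\rceil$. Its cells have diameter at most $h_t/2$. For $t\le n$ there are at most $Cn^{1-2\kappa}$ of them. Let $N_t(c)$ be the number of visits to cell $c$ by time $t$.

Given $I\subset\{1,\dots,n\}$ and $\Gamma\ge1$, put

$$\tau(c)=n^\kappa+\Gamma\,\#\{j\in I:\operatorname{dist}(s_j,c)\le h_{2^i}\}.$$

Let $U_t(I)$ be the union of the cells $c\in\mathcal C_t$ with $N_t(c)\le\tau(c)$. These are the places where data are scarce or where observations indexed by $I$ may matter.

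**Lemma 5.** *If $t\le n$ and $s\notin U_t(I)$, then $\sum K_j\ge c_0n^\kappa$ and $\sum_{j\in I,\,j\le t}K_j\le(c_0\Gamma)^{-1}\sum K_j$. Furthermore,*

$$n\mu_n(U_n(I))\le C(n^{1-\kappa}+\Gamma|I|),$$

$$\#\{t\in[\epsilon_nn,n]:s_{t+2}\in U_t(I)\}\le C\log(2/\epsilon_n)\,(n^{1-\kappa}+\Gamma|I|).$$

*Proof.* If $c$ is the cell containing $s$, then $\sum K_j\ge c_0N_t(c)>c_0\tau(c)$. This and KII give the first two claims.

Each point is within $h_{2^i}$ of at most $C$ cells, so $\sum_c\tau(c)\le C(n^{1-\kappa}+\Gamma|I|)$. The third claim follows.

For the last claim, fix $i$ and $c$. If $s_{t+2}\in c$ and $N_t(c)\le\tau(c)$, then time $t+2$ is among the first $\tau(c)+2$ visits to $c$. There are at most $3\tau(c)$ such times. Sum over the cells and over the at most $C\log(2/\epsilon_n)$ relevant values of $i$. □

We can now follow the errors through $H$ generations of stored targets. Put $\beta=\gamma^HM$.

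**Lemma 6.** *With probability one there are sets $E_n$, each a union of $B_n$ and cells of $\mathcal C_n$, such that $\mu_n(E_n)$ is negligible and, for large $n$, all $s\notin E_n$, and all $a$,*

$$\mathcal L_{g_n}\mathcal T\underline V_{H-1}(s,a)-2\beta\le\widehat Q_n(s,a)\le\mathcal L_{g_n}\mathcal T\overline V_{H-1}(s,a)+2\beta.\tag{6}$$

*Proof.* Fix $\eta\in(0,1]$ and put $\Gamma=g_n^{-d_A}/\eta$. Take $n$ large enough that the Lusin bounds hold and Lemma 4 applies to $\underline V_k$ and $\overline V_k$ for all $k<H$. Require also that $\Lambda_n^H\epsilon_n\le\eta$ and $\epsilon_n\ge n^{-\kappa}\ge n^{-1/2}$.

For $\epsilon_nn\le t\le n$, set $E_{0,t}=\emptyset$ and define recursively

$$I_k=\{j\le n:\ j-1<\epsilon_nn,\ \text{ or } s_j\in B_n,\ \text{ or } u_j\in E_{k,j-1}\},\qquad E_{k+1,t}=B_n\cup U_t(I_k).$$

These sets depend on the whole sample. This causes no difficulty, since the rest of the argument is pathwise.

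We first bound their size. Put $z_k=|I_k|/n$, so $z_0\le C\epsilon_n$. If $u_j\in S$ then $u_j=s_{j+1}$, so Lemma 5 with $t=j-1$ gives

$$z_{k+1}\le C\log(2/\epsilon_n)(\epsilon_n+\Gamma z_k).$$

Consequently $z_k\le\epsilon_n\,(C\Gamma\log(2/\epsilon_n))^{k+1}$, which is negligible for fixed $k$. By Lemma 5 again, $E_n=E_{H,n}$ has negligible $\mu_n$-measure.

Next we claim that for a constant $C_1$ and $\beta_k=\gamma^kM+C_1k\eta$,

$$\underline V_k(s)-\beta_k\le\widehat V_t(s)\le\overline V_k(s)+\beta_k\qquad(k\le H,\ \ \epsilon_nn\le t\le n,\ \ s\notin E_{k,t}).\tag{7}$$

This is clear for $k=0$, and it always holds at $\partial$. Assume it for some $k<H$. Take $s\notin E_{k+1,t}$ and any $a$, and put $p_j=W_j/\sum_iW_i$. Lemmas 4 and 5 show that the denominator is positive and that

$$\sum_{j\in I_k,\,j\le t}p_j\le Cg_n^{-d_A}/\Gamma=C\eta.$$

For $j\notin I_k$, the induction hypothesis at time $j-1$ gives $y_j\ge r_j+\gamma\underline V_k(u_j)-\gamma\beta_k$. If also $p_j>0$, then $s,s_j\notin B_n$ and $\|s-s_j\|\le h_t\le n^{-\theta/2}$, so $D_H(s,s_j)\le\epsilon_n$. Using the bound on $y_j$, then Lemma 4, then Lemma 3a),

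$$\begin{aligned}\widehat Q_t(s,a)&\ge\sum p_j\,[r_j+\gamma\underline V_k(u_j)]-\gamma\beta_k-C\eta\\&\ge\sum p_j\,\mathcal L_{g_t}\mathcal T\underline V_k(s_j,a)-\gamma\beta_k-C\eta\\&\ge\mathcal L_{g_t}\mathcal T\underline V_k(s,a)-\gamma\beta_k-C\eta .\end{aligned}$$

The last constant does not involve $C_1$, so we take $C_1$ equal to it. The same three steps give

$$\widehat Q_t(s,a)\le\mathcal L_{g_t}\mathcal T\overline V_k(s,a)+\gamma\beta_k+C_1\eta.$$

Since $g_t\in J_n$ and $\gamma\beta_k+C_1\eta\le\beta_{k+1}$, maximizing over $a$ proves (7) for $k+1$.

Choose $\eta$ so that $C_1H\eta\le\beta$. The two bounds on $\widehat Q_t$, at $k=H-1$ and $t=n$, then give (6). □

A set that is rarely visited could still be easy to enter. The next lemma excludes this for $E_n$.

**Lemma 7.** *With probability one, $\mu_nP_\lambda^i(E_n)$ is negligible for each $i\ge0$. For episodic problems, so is $\rho P_\lambda^i(E_n)$.*

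*Proof.* Let $\bar P\ge P_\lambda$ be the transition kernel under uniform actions, including restarts. Fix $i\ge1$ and a Borel set $E$. By AI,

$$\mathbb P(s_{t+i}\in E\mid\mathcal F_t)\ge b_{\min}^i\bar P^i(s_t,E).$$

Along each residue class of $t$ modulo $i$, the variables $1_E(s_{t+i})-\mathbb P(s_{t+i}\in E\mid\mathcal F_t)$ are martingale differences. Azuma's inequality gives

$$b_{\min}^i\,\mu_n\bar P^i(E)\le\mu_n(E)+i/n+n^{-\kappa/2},$$

except with probability $2i\exp(-n^{1-\kappa}/(2i^2))$. The set $E_n$ belongs to a deterministic family of at most $2^{Cn^{1-2\kappa}}$ sets. A union bound and Borel-Cantelli show that $\mu_n\bar P^i(E_n)$ is negligible.

In an episodic problem, conditioning on the first termination gives $\sum_{l=1}^T\bar P^l(s,\cdot)\ge q\rho$ for every $s$. Therefore $q\rho P_\lambda^i(E_n)\le\sum_{l=1}^T\mu_n\bar P^{l+i}(E_n)$ for all $i\ge0$. □

The last lemma collects these estimates.

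**Lemma 8.** *Under the Lusin condition the values converge. The policies converge too if $A$ is finite or the schedule is regular.*

*Proof.* Fix $H$. By (6) and Lemma 3b), for large $n$,

$$e_n\le f_n+6\beta+4M1_{E_n},\tag{8}$$

where the functions $f_n\ge|\underline V_H-V_H^*|$ are deterministic, uniformly bounded, and tend to zero pointwise.

For $\delta>0$, the sets $O_m=\{\sup_{n\ge m}f_n>\delta\}$ decrease to the empty set. By AII, $\sup_n\mu_n(O_m)$ decreases to zero with probability one. Thus $\int f_n\,d\mu_n\to0$.

It follows that $\limsup\int e_n\,d\mu_n\le6\beta$. In the episodic case, Lemma 7 gives the same bound for each measure $\rho P_\lambda^l$. Let $H\to\infty$, and then sum over $l$ by dominated convergence. This proves that the values converge.

For the policies, define the optimal values of the problem with smoothed actions by $Q^g=\mathcal L_g\mathcal TV^g$ and $V^g=\max_aQ^g$. The ratio of the endpoints of $J_n$ now tends to one. By KI–KIII,

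$$\sup_{g\in J_n}\sup_a\|L_{g,a}-L_{g_n,a}\|_{L^1}\to0.$$

For $k\le H$, both $\underline V_k$ and $\overline V_k$ are therefore uniformly within $o(1)$ of the $k$th value iterate for $V^{g_n}$. Hence, for large $n$, we have $V^*-V^{g_n}\le f_n+3\beta$. Also (6) gives $\sup_a|\widehat Q_n-Q^{g_n}|\le4\beta$ outside $E_n$.

The gap $\Delta_n(s)=V^{g_n}(s)-Q^{g_n}(s,\hat a_n(s))$ is thus at most $9\beta$ outside $E_n$, and at most $2M$ everywhere. Let $P_{\pi_n}$ be the transition kernel of $\pi_n$ on $S$. Subtracting the two Bellman equations gives

$$V^{g_n}-V^{\pi_n}=\sum_{i\ge0}\gamma^iP_{\pi_n}^i\Delta_n.$$

Since $P_{\pi_n}\le\Lambda_nP_\lambda$, splitting the sum at $H$ yields

$$\ell_n(s)\le f_n(s)+14M\beta+2M\sum_{i<H}\Lambda_n^iP_\lambda^i(s,E_n).\tag{9}$$

By Lemma 7 the integral of the last term tends to zero under $\mu_n$ and, in the episodic case, under each $\rho P_\lambda^l$. Conclude as for the values. □

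### 5.3 Proof of Theorems

It remains to verify the Lusin condition.

*Proof of Theorem 1.* Choose $0<\delta_i\le2^{-i}$ with $\psi(\delta_i)\le4^{-i}$. Apply Lemma 2 with horizon $i$ and tolerance $\delta_i$, obtaining $B^{(i)}$ and $\zeta_i$. By Markov's inequality and Borel-Cantelli, with probability one,

$$\sup_n\mu_n(B^{(i)})\le2^{-i}\quad\text{for all large }i.\tag{10}$$

Let the positive integers $i(n)$ increase to infinity so slowly that $n^{-\theta/2}\le\zeta_{i(n)}$ and $2^{i(n)}\le\log n$ for large $n$. Put $B_n=B^{(i(n))}$ and $\epsilon_n=2^{-i(n)}$. The Lusin condition then holds if $g_n$ is constant or if $g_n\ge1/i(n)$. Finally, put

$$\bar g_n=\sup_m\frac1{i(m)}\min\Big\{1,\frac{\log(em)}{\log(en)}\Big\}.$$

This sequence is nonincreasing, tends to zero, and is at least $1/i(n)$. It is regular because $\bar g_n\log(en)$ is nondecreasing. Lemma 8 proves both parts. □

*Proof of Theorem 2.* Assume (2) and fix $H$. Lemma 2 with tolerance $16^{-i}$ gives sets $B^{(i)}$ with radii $16^{-iN}$, for large $i$. By AIII, (10) holds again. Put

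$$i(n)=\Big\lceil\sqrt{\log n\,\log(e/g_n)}\Big\rceil,\qquad B_n=B^{(i(n))},\qquad\epsilon_n=2^{-i(n)}.$$

By (2), $i(n)/\log(e/g_n)\to\infty$, so $\epsilon_n$ is negligible. Also $i(n)=o(\log n)$, so $\epsilon_n=n^{-o(1)}$ and eventually $16^{-i(n)N}\ge n^{-\theta/2}$. The Lusin condition holds, and Lemma 8 applies.

Necessity follows from Theorem 3, which is proved in Section 6.2. Its tame example satisfies AIII by Lemma 1b), and the misjudged state has positive $\nu$-measure. □

*Proof of Corollary 1.* The clocked problem is tame and episodic, so AII holds with $\mu=\nu$. Say that a state has age $i$ if its clock equals $2^{-i}$. Fix $H$, and for $k\le H$ let $S_k$ be the set of states of age at most $3H-k$.

An episode visits $S_0$ only during its first $3H+1$ steps. The proof of Lemma 1b) therefore shows that the restriction of $\nu$ to $S_0$ is tame, and that $\mathbb E\sup_n\mu_n(B)\le C_H\sqrt{\nu(B)}$ for $B\subset S_0$. The preceding proof now gives the Lusin condition with $B_n\subset S_0$, except that its last clause is restricted to $s,s'\in S_0$.

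That clause was used only to prove (7). For large $n$ and $t\ge\epsilon_nn$, a state in $S_{k+1}$ gives positive weight only to observations of the same age. Their successors lie in $S_k\cup\{\partial\}$. With the same sets $I_k$ and $E_{k,t}$, the induction therefore proves (7) for $s\in S_k\setminus E_{k,t}$.

Thus (6) holds at ages up to $2H$, and (8) and (9) hold at ages up to $H$. As $H\to\infty$, the set of older states has $\nu$-measure tending to zero. By AII, so does the supremum over $n$ of its $\mu_n$-measure, with probability one. The conclusion follows as in Lemma 8. □

## 6. Examples

### 6.1 Examination of the Mountain Car

The hill used by Carden (2014) has height $p^2+p$ for $p<0$ and $p/\sqrt{1+5p^2}$ for $p\ge0$. A simulator that advances the car by a fixed number of Euler or Runge-Kutta steps uses only arithmetic, square roots, and comparisons. Rewards and termination are determined by inequalities, and the starting distribution is a point mass. After rescaling to unit cubes, the problem is tame.

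The product Epanechnikov kernel satisfies KI–KIII. Corollary 1 therefore applies to the clocked problem, where $d_S=3$, with $h_n=n^{-1/7}$ and $g_n=1/\log(en)$, for example. The rewards need not be smoothed, and unreachable states need not be removed.

### 6.2 A Near Miss

In the following problem, small actions land close to a goal without reaching it.

*Proof of Theorem 3.* We describe states and actions by their first coordinates. The other coordinates of visited states are zero, and the other action coordinates have no effect. Put

$$c_1=c_0^2\,4^{-d_A}/5,\qquad r_0=\gamma c_1/2,\qquad x_n=2\max\{g_n,n^{-1/2}\}.$$

Choose a nondecreasing $\phi:(0,1/2]\to(0,1/2]$ such that

$$\phi(x_n)\le h_n/2\tag{11}$$

for infinitely many $n$. Since $x_n\to0$, the function $\phi(x)=\min\{h_n/2:x_n\ge x\}$ always works. If (2) fails, then $x_n\le n^{-\alpha}$ infinitely often for some $\alpha>0$. In that case we take the tame function $\phi(x)=x^m$, with $m$ an integer and $m\alpha>\theta$.

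Episodes start at 0 or 1 with equal probability.

- State 0 pays 1 and terminates.
- Every state in $(0,1)$ pays 0 and terminates.
- At state 1, an action $a\in(0,1/2]$ pays 0 and leads to $\phi(a)$. Any other action pays $r_0$ and terminates.

Thus $V^*(1)=r_0$, which is also the optimum over all policies. All targets are nonnegative. With probability one, no sampled action equals $0$ or $1/2$.

By the law of large numbers, state 0 has been visited at least $t/5$ times by every large time $t$. Suppose $0<u\le h_t/2$, and integrate the numerator and denominator of $\widehat Q_t(u,a)$ over $a$. The first integral is at least $(t/5)c_0^2(g_t/2)^{d_A}$, and the second is at most $t(2g_t)^{d_A}$. The supremum of a ratio is at least the ratio of the integrals, so

$$\widehat V_t(u)\ge c_1\qquad(0<u\le h_t/2,\ t\text{ large}).\tag{12}$$

For $n\ge4$, each episode has conditional probability at least $b_{\min}n^{-1/2}/2$ of starting at 1 and choosing an action in $(0,n^{-1/2}]$. By Borel-Cantelli, such an observation $j\le n$ exists for all large $n$.

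Take a large $n$ satisfying (11). Every observation $i$ with positive weight in $\widehat Q_n(1,a_j)$ has $s_i=1$ and $0<a_i\le x_n$. Its next state therefore satisfies $0<u_i\le h_n/2\le h_{i-1}/2$. Since $x_n\to0$, all these indices are eventually late enough for (12) to apply. Their targets are at least $\gamma c_1=2r_0$, and so $\widehat V_n(1)\ge2r_0$.

It remains to locate the greedy action. At state 1, an observation with $a_i>1/2$ has target $r_0$. A sufficiently late observation with $1/4\le a_i\le1/2$ has target zero, since its next state is more than one bandwidth from both 0 and 1. Hence there is a random $\bar a<1/2$ such that every observation at state 1 with target above $r_0$ has $a_i\le\bar a$.

For large $n$ satisfying (11), $\widehat Q_n(1,\hat a_n(1))\ge2r_0-1/n>r_0$. This forces $\hat a_n(1)\le\bar a+g_n$. The action executed by $\pi_n$ then lies in $(0,\bar a+2g_n]\subset(0,1/2)$ with probability one, so $V^{\pi_n}(1)=0$. □

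## 7. Conclusion

Kernel Q-learning does not need continuous rewards, continuous dynamics, a state density, or a mixing rate. With continuous actions it does need to resolve states more finely than the controller can aim. For piecewise analytic problems the requirement is exact: the action bandwidth must shrink more slowly than every power of the state bandwidth.

The results have limits. They concern mean error and give no rate. The target is the best value attainable with action densities. For continuous actions, AI requires that greedy actions be perturbed during learning, and policy convergence is proved only for regular schedules. Theorem 3 concerns schedules fixed in advance, so it does not rule out choosing the action bandwidth from the data. Comparing predicted values with returns observed over several steps would be a natural way to attempt this.
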